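\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\title{Comparative Patience over Delay Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whitmeyer (2024) characterizes when delaying a nonnegative prize sequence never costs Alice a larger share of its value than it costs Bob. We extend this theorem to an exact formula for the worst case of the comparison. The formula holds for all strictly positive decreasing discounting sequences, all horizons, and all lower and upper bounds \(\ell\) and \(L\) on how long each prize is postponed. With an infinite horizon and discount weights that tend to zero, the original order ranks only proportional discounting sequences. When \(1\le \ell\le L<\infty\) the collapse disappears, and we find exact conditions for exponential, quasi-hyperbolic, and common-exponent hyperbolic discounters. For instance, with an infinite horizon, two distinct discounters of the form \(1/(1+h(t-1))\) are ranked if and only if \(L/\ell\le 17+12\sqrt2\), whatever their parameters \(h>0\).
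\end{abstract}

\section{Introduction}

A delay hurts anyone who discounts the future, but it does not hurt everyone equally. \citet{W} turns this observation into an order on agents. Let Alice discount by \(\alpha\) and Bob by \(\beta\). He calls Alice more patient than Bob if
\begin{equation}\label{eq:R}
R(x,y)\coloneqq\frac{\sum_t\alpha_tx_t}{\sum_t\alpha_ty_t}\bigg/\frac{\sum_t\beta_tx_t}{\sum_t\beta_ty_t}
\end{equation}
is at most one whenever \(y\) is obtained from the nonnegative prize sequence \(x\) by postponing prizes. His main result (Theorem 3.8 there) is that this happens if and only if
\begin{equation}\label{eq:W}
\frac{\beta_t-\beta_{t+1}}{\beta_1}\ \ge\ \frac{\alpha_t-\alpha_{t+1}}{\alpha_1}\qquad\text{for every } t<T,
\end{equation}
where \(T\) is the horizon.

That theorem leaves two questions. First, when \eqref{eq:W} fails, how badly does the comparison fail? Second, can anything be saved when \(T=\infty\)? Whitmeyer shows that distinct exponential discounters are then never ranked. In fact, if the discount weights tend to zero, both sides of \eqref{eq:W} sum to one, so the condition forces \(\alpha\) and \(\beta\) to be proportional.

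We answer both questions with one result. Fix a \emph{window} \(W=[\ell,L]\), and consider the delays that postpone each prize by at least \(\ell\) and at most \(L\) periods. The original definition uses \(W=[0,\infty]\). Let \(D_W\) be the supremum of \(R\) over these delays, and call Alice more patient than Bob on \(W\) if \(D_W\le1\). Our main result, Theorem \ref{main}, gives an explicit formula for \(D_W\), together with a dual test for the inequality \(D_W\le k\). It covers every window, every horizon, and every pair of strictly positive decreasing discounting sequences. Condition \eqref{eq:W} is the case \(\ell=0\), \(k=1\).

For the original window, we learn the size of the failure. If \(T=\infty\) and the weights tend to zero, then
\[D_{[0,\infty]}=\frac{\sup_t\alpha_t/\beta_t}{\inf_t\alpha_t/\beta_t},\]
which is as large as it would be if \(x\) and \(y\) were unrelated. For exponential discounters with factors \(1>a>b>0\), we find the growth of \(D_{[0,\infty]}\) in a finite horizon up to a constant factor.

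For \(1\le\ell\le L<\infty\), the infinite-horizon order no longer collapses. The two exponential discounters are ranked exactly when \(L/\ell\le\ln b/\ln a\), the ratio of their discount rates. Present bias adds one more inequality (Proposition \ref{quasi}). Hyperbolic discounters behave differently. If \(\alpha_t=(1+h(t-1))^{-\rho}\) and \(\beta_t=(1+h'(t-1))^{-\rho}\), with \(\rho>0\) and \(0<h<h'\), then Theorem \ref{hyper} shows that Alice is more patient exactly when
\[\frac L\ell\le\left(\frac{\sqrt{1+\rho}+1}{\sqrt{1+\rho}-1}\right)^2 .\]
This threshold does not depend on \(h\) or \(h'\).

Other comparisons of time preference include the delay aversion of \citet{BO}, the relative patience of \citet{Bl}, and the decreasing impatience of \citet{P}. Inequalities between ratios of expectations also characterize hazard-rate orders \citep{C}. There the distributions are fixed and the weights vary, which is the reverse of our problem. Our tools are classical: the quantile coupling, Carath\'eodory's theorem, and separation in the plane. The idea that a problem with two ratios can be reduced to an edge of the feasible set is familiar in fractional programming; see, e.g., \citet{CMS}.

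Apart from \citet{W}, the nearest work is \citet{QS}, for whom Alice is more patient if \(\alpha_t/\beta_t\) is increasing. Whitmeyer shows that his order is strictly stronger than theirs once there are three periods. Windows connect the two. His order is the one for \([0,\infty]\), and theirs is the one for \([1,1]\) whenever at least one agent has decreasing impatience (Proposition \ref{qs}).

\section{Delays of Sequences}

The horizon is \(T\in\{2,3,\dots\}\cup\{\infty\}\), and \(\mathcal T\coloneqq\{t\in\mathbb N: 1\le t\le T\}\) is the set of dates. ``Increasing'' and ``decreasing'' are meant weakly. A \emph{prize sequence} \(x=\{x_t\}_{t\in\mathcal T}\) is nonnegative, summable, and not identically zero. Its partial sums are \(X_t\coloneqq\sum_{i\le t}x_i\), with \(X_t=0\) for \(-\infty\le t\le0\), and those of \(y\) are \(Y_t\). We write \(e_t\) for a unit prize at date \(t\), and \(\gamma\cdot x\coloneqq\sum_t\gamma_tx_t\).

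A \emph{window} is a pair \(W=[\ell,L]\), where \(\ell\) is an integer with \(0\le\ell<T\), and \(L\ge\max\{\ell,1\}\) is an integer or \(\infty\).

\begin{definition}
Prize sequence \(y\) is a \emph{\(W\)-delay} of \(x\) if \(\sum_tx_t=\sum_ty_t\) and
\[X_{t-L}\le Y_t\le X_{t-\ell}\qquad\text{for all }t\in\mathcal T.\]
\end{definition}

For \(W=[0,\infty]\), this says that the totals agree and that \(x\) dominates \(y\) in the sense of \citet{W}. The simplest delays postpone a single prize.

\begin{definition}
A \emph{move} is a pair of dates \((s,t)\) with \(\ell\le t-s\le L\). Move \((s,t)\) \emph{precedes} move \((s',t')\) if \(s\le s'\) and \(t\le t'\). A \emph{mixture} of moves is a pair
\[(x,y)=\sum_{(s,t)}w_{st}\,(e_s,e_t),\]
where the sum runs over moves and the weights are nonnegative, summable, and not all zero.
\end{definition}

Every delay can be assembled from moves, and no prize needs to overtake another.

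\begin{lemma}\label{coupling}
\(y\) is a \(W\)-delay of \(x\) if and only if \((x,y)\) is a mixture of moves. The weights can be chosen so that, of any two moves with positive weight, one precedes the other.
\end{lemma}

\begin{proof}
\((\Leftarrow)\) A move that starts by date \(t-L\) ends by date \(t\), and a move that ends by date \(t\) starts by date \(t-\ell\). Summing the weights gives the two inequalities. Both totals equal the total weight.

\medskip\noindent\((\Rightarrow)\) Let \(M\) be the common total. For \(z\in(0,M)\), set
\[s(z)\coloneqq\min\{s:X_s\ge z\},\qquad t(z)\coloneqq\min\{t:Y_t\ge z\}.\]
Since \(z\le Y_{t(z)}\le X_{t(z)-\ell}\), we have \(s(z)\le t(z)-\ell\). If \(s(z)+L\in\mathcal T\), then \(Y_{s(z)+L}\ge X_{s(z)}\ge z\), so \(t(z)\le s(z)+L\). Otherwise this last inequality is trivial. Thus \((s(z),t(z))\) is a move.

Let \(w_{st}\) be the length of \(\{z:s(z)=s,\ t(z)=t\}\). The sets \(\{z:s(z)=s\}\) and \(\{z:t(z)=t\}\) have lengths \(x_s\) and \(y_t\), so these weights produce \((x,y)\). The final assertion holds because \(s(\cdot)\) and \(t(\cdot)\) are increasing.
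\end{proof}

\section{Relative Patience on a Window}

A \emph{discounting sequence} is strictly positive and decreasing. It need not be summable. Alice's is \(\alpha\), Bob's is \(\beta\), and
\[r_t\coloneqq\alpha_t/\beta_t .\]

\begin{definition}
Alice's \emph{exposure} relative to Bob is
\[D_W=D_W(\alpha,\beta)\coloneqq\sup\{R(x,y): y\text{ is a \(W\)-delay of }x\}\in(0,\infty],\]
with \(R\) as in \eqref{eq:R}. Alice is \emph{more patient} than Bob \emph{on \(W\)} if \(D_W\le1\).
\end{definition}

Rescaling \(\alpha\) or \(\beta\) leaves \(D_W\) unchanged. Also \(D_W(\alpha,\gamma)\le D_W(\alpha,\beta)D_W(\beta,\gamma)\), so patience on \(W\) is transitive.

A single move \((s,t)\) gives \(R=r_s/r_t\). A mixture can give more than any of its moves, because the two agents may attach most of their value to different moves. However, two moves are always enough. This and the other deferred proofs are in Appendix \ref{appendix}.

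\begin{lemma}\label{two}
\(D_W\) is the supremum of \(R\) over mixtures of at most two moves, one of which precedes the other.
\end{lemma}

Call a quadruple \((A,A',B,B')\) of strictly positive numbers \emph{compounding} if
\begin{equation}\label{eq:comp}
A+B'>A'+B\qquad\text{and}\qquad\frac1A+\frac1{B'}>\frac1{A'}+\frac1B .
\end{equation}
For such a quadruple, define
\[H(A,A',B,B')\coloneqq\left(\frac{A-B'}{\sqrt{(A-B)(A'-B')}+\sqrt{(A-A')(B-B')}}\right)^2 .\]
Claim \ref{calc} shows that both radicands are strictly positive. To moves \(m=(s,t)\) and \(n=(s',t')\) we attach the quadruple
\[\pi(m,n)\coloneqq\left(\frac{\alpha_{s'}}{\alpha_s},\frac{\alpha_{t'}}{\alpha_t},\frac{\beta_{s'}}{\beta_s},\frac{\beta_{t'}}{\beta_t}\right).\]
For this quadruple, \eqref{eq:comp} says that adding a little of either move to the other raises \(R\) to first order. We can now state the main result.

\begin{theorem}\label{main}
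Fix any horizon, any window \(W\), and any discounting sequences \(\alpha\) and \(\beta\).
\begin{enumerate}[label=(\roman*)]
\item \(D_W\) is the supremum of the numbers \(r_s/r_t\), over all moves \((s,t)\), together with the numbers
\[\frac{r_s}{r_t}\,H\big(\pi(m,n)\big),\]
over all moves \(m=(s,t)\) and \(n\) such that \(m\) precedes \(n\) and \(\pi(m,n)\) is compounding.
\item Let \(k>0\). Then \(D_W\le k\) if and only if for every \(p>0\) there are \(\lambda,\mu\ge0\), not both zero, such that
\begin{equation}\label{eq:dual}
\lambda\,(kp\beta_s-\alpha_s)\ \ge\ \mu\,(p\beta_t-\alpha_t)\qquad\text{for every move }(s,t).
\end{equation}
\end{enumerate}
\end{theorem}

The formula involves up to four dates, and all four can be needed. Let \(T=4\), \(W=[1,1]\), \(\alpha=(2,2,2,1)\), and \(\beta=(4,4,2,1)\). On mixtures of \((1,2)\) and \((2,3)\), Alice's ratio is \(1\) and Bob's is at least \(1\). On mixtures of \((2,3)\) and \((3,4)\), Bob's ratio is \(2\) and Alice's is at most \(2\). So no delay involving only three dates has \(R>1\). Yet the moves \((1,2)\) and \((3,4)\) give \(D_W=H(1,\frac12,\frac12,\frac14)=\frac98\).

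Our first application recovers Whitmeyer's theorem.

\begin{corollary}[\citealp{W}]\label{source}
Let \(\ell=0\). Alice is more patient than Bob on \(W\) if and only if \eqref{eq:W} holds.
\end{corollary}

\begin{proof}
Normalize \(\alpha_1=\beta_1=1\).

\medskip\noindent\((\Rightarrow)\) The function \(w\mapsto R(e_1+we_t,e_1+we_{t+1})\) equals \(1\) at \(w=0\). Its derivative there is \((\alpha_t-\alpha_{t+1})-(\beta_t-\beta_{t+1})\), which must therefore be nonpositive.

\medskip\noindent\((\Leftarrow)\) The sequence \(\beta-\alpha\) decreases from zero. We check \eqref{eq:dual} with \(k=1\). If \(p\le1\), then \(p\beta-\alpha\le0\), and \((\lambda,\mu)=(0,1)\) works. If \(p>1\), then \(p\beta-\alpha=(p-1)\beta+(\beta-\alpha)\) is decreasing, and \((\lambda,\mu)=(1,1)\) works.
\end{proof}

Next we measure the gap between Whitmeyer's order and that of \citet{QS}.

\begin{corollary}\label{three}
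Let \(W=[0,\infty]\), let \(\alpha_1=\beta_1=1\), and let \(r\) be increasing. Then \(D_W\) is the supremum of \(R(we_1+e_s,we_1+e_t)\) over \(w>0\) and \(s\le t\). It equals the supremum of \(1\) and the numbers
\[\left(\frac{\alpha_s-\beta_t}{\sqrt{(\alpha_s-\beta_s)(\alpha_t-\beta_t)}+\sqrt{(\alpha_s-\alpha_t)(\beta_s-\beta_t)}}\right)^2\]
over all \(s<t\) with \(\alpha_s-\alpha_t>\beta_s-\beta_t\).
\end{corollary}

For exponential discounters, the gap grows exponentially with the horizon.

\begin{corollary}\label{growth}
Let \(T<\infty\), \(W=[0,\infty]\), \(\alpha_t=a^{t-1}\), and \(\beta_t=b^{t-1}\), where \(0<b<a<1\). Put \(q\coloneqq\ln a/\ln b\) and \(\Lambda\coloneqq a^{-(1-q)(T-1)}\). Then
\[\frac a4\,\Lambda\ \le\ D_W\ \le\ 4\Lambda .\]
\end{corollary}

In an infinite horizon, the order degenerates if the window lacks either a finite upper bound or a positive lower bound.

\begin{proposition}\label{collapse}
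Let \(T=\infty\), and let \(\alpha_t\to0\) and \(\beta_t\to0\).
\begin{enumerate}[label=(\roman*)]
\item If \(L=\infty\), then
\[D_W=\frac{\sup_{t\ge1}r_t}{\inf_{t>\ell}r_t}\in[1,\infty].\]
Hence Alice is more patient than Bob on \(W\) if and only if \(r\) is constant after date \(\ell\) and is no larger at earlier dates.
\item If \(\ell=0\), Alice is more patient than Bob on \(W\) if and only if \(\alpha\) and \(\beta\) are proportional.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) We have \(R=(\alpha\cdot x/\beta\cdot x)\big/(\alpha\cdot y/\beta\cdot y)\). The first quotient is a weighted average of the \(r_t\), and the second is a weighted average of the \(r_t\) with \(t>\ell\). This gives the upper bound. For the lower bound, fix \(s\ge1\) and \(t>\ell\), and take \(x=e_s+\varepsilon e_{t-\ell}\) and \(y=e_N+\varepsilon e_t\) with \(N\ge s+\ell\). Letting \(N\to\infty\) and then \(\varepsilon\downarrow0\) gives \(R\to r_s/r_t\).

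(ii) Both sides of \eqref{eq:W} sum to one over \(t\). So \eqref{eq:W} holds if and only if it holds with equality for all \(t\), that is, if and only if \(\alpha/\alpha_1=\beta/\beta_1\). Apply Corollary \ref{source}.
\end{proof}

In this setting \(\ln D_{[0,\infty]}\) is Hilbert's projective distance between \(\alpha\) and \(\beta\) \citep{Bi}. In particular, it is symmetric in the two agents. The window \([1,\infty]\) detects exactly one kind of difference: up to scale, Bob is Alice with extra weight on the present.

We turn to windows with \(1\le\ell\le L<\infty\). The window \([1,1]\) postpones the whole sequence by one period. Following \citet{P}, say that \(\alpha\) has \emph{decreasing impatience} if \(\alpha_t/\alpha_{t+1}\) is decreasing in \(t\).

\begin{proposition}\label{qs}
Let the horizon be arbitrary, and let at least one of \(\alpha\) and \(\beta\) have decreasing impatience. Alice is more patient than Bob on \([1,1]\) if and only if \(r\) is increasing.
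\end{proposition}

The four-period example above has \(r\) increasing, so the hypothesis cannot be dropped. For the discounters of \citet{L}, we can compute the exposure on every such window.

\begin{proposition}\label{quasi}
Let \(T=\infty\) and \(1\le\ell\le L<\infty\). Let \(\alpha_1=\beta_1=1\), and let \(\alpha_t=\varphi a^{t-1}\) and \(\beta_t=\psi b^{t-1}\) for \(t\ge2\), where \(\varphi,\psi\in(0,1]\) and \(0<b<a<1\). Then
\[D_W=\max\left\{\frac{\psi b^\ell}{\varphi a^\ell},\ \frac{b^\ell}{a^L}\right\}.\]
In particular, for exponential discounters \((\varphi=\psi=1)\), Alice is more patient than Bob on \(W\) if and only if \(L/\ell\le\ln b/\ln a\).
\end{proposition}

So the larger the ratio of two exponential discount rates, the more uneven the delays on which the agents are ranked. Among the hyperbolic discounters of \citet{LP} with a common exponent, the distance between the agents plays no role.

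\begin{theorem}\label{hyper}
Let \(T=\infty\) and \(1\le\ell\le L<\infty\). Let \(\alpha_t=(1+h(t-1))^{-\rho}\) and \(\beta_t=(1+h'(t-1))^{-\rho}\), where \(\rho>0\) and \(0<h<h'\). Alice is more patient than Bob on \(W\) if and only if
\[\frac L\ell\ \le\ \left(\frac{\sqrt{1+\rho}+1}{\sqrt{1+\rho}-1}\right)^2 .\]
\end{theorem}

Bob is never the more patient one here, because \(r\) is strictly increasing and single moves rule it out. For \(\rho=1\), the threshold is \(17+12\sqrt2\approx33.97\). Thus any two such agents are ranked on \([1,33]\), however close their parameters, and no two distinct ones are ranked on \([1,34]\), however far apart.

\appendix

\section{Omitted Proofs}\label{appendix}

\subsection{Lemma \ref{two} Proof}

\begin{proof}
Fix \(k>0\). For \(p>0\), define a linear map and an open quadrant by
\[V_p(x,y)\coloneqq\big((kp\beta-\alpha)\cdot x,\ (p\beta-\alpha)\cdot y\big),\qquad Q\coloneqq\{(\xi,\zeta)\in\mathbb R^2:\xi<0<\zeta\}.\]
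We have \(V_p(x,y)\in Q\) exactly when \(\frac{\alpha\cdot y}{\beta\cdot y}<p<\frac{\alpha\cdot x}{k\,\beta\cdot x}\). Therefore
\begin{equation}\label{eq:quad}
R(x,y)>k\quad\Longleftrightarrow\quad V_p(x,y)\in Q\ \text{ for some }p>0 .
\end{equation}

Suppose a \(W\)-delay has \(R(x,y)>k\). Choose \(p\) as in \eqref{eq:quad} and ordered weights as in Lemma \ref{coupling}. The series \(V_p(x,y)=\sum w_{st}V_p(e_s,e_t)\) converges absolutely, since \(\alpha\) and \(\beta\) are bounded. As \(Q\) is open, some finite partial sum lies in \(Q\).

By Carath\'eodory's theorem for cones, a nonnegative combination of finitely many vectors in \(\mathbb R^2\) is a nonnegative combination of at most two of them. The new weights are not both zero, because \(0\notin Q\). By \eqref{eq:quad}, the resulting mixture has \(R>k\), and one of its moves precedes the other. Since \(k\) was arbitrary and every mixture is a \(W\)-delay, the lemma follows.
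\end{proof}

\subsection{Theorem \ref{main} Proof}

We first solve the problem for two given moves.

\begin{claim}\label{calc}
For \(A,A',B,B'>0\), let
\[g(w)\coloneqq\frac{(1+Aw)(1+B'w)}{(1+A'w)(1+Bw)},\qquad w\in[0,\infty],\]
with \(g(\infty)\) defined by continuity. If \((A,A',B,B')\) is compounding, then both radicands in \(H\) are strictly positive and \(\max g=H(A,A',B,B')\). Otherwise \(\max g=\max\{g(0),g(\infty)\}\).
\end{claim}

\begin{proof}
The first inequality in \eqref{eq:comp} says that \(g\) has a strictly positive derivative in \(w\) at \(w=0\). The second says that it has a strictly positive derivative in \(1/w\) at \(w=\infty\). In particular, if both hold, neither endpoint maximizes \(g\).

Suppose \(A=B'\). With \(\theta=Aw/(1+Aw)\in[0,1]\),
\[1/g=(1-\theta+\theta A'/A)(1-\theta+\theta B/A).\]
This is log-concave in \(\theta\), so an endpoint maximizes \(g\). The quadruple is then not compounding, and the claim holds.

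Suppose \(S\coloneqq A-B'\ne0\). The variable \(z=(1+B'w)/(1+Aw)\) runs monotonically over a compact interval \(I\subset(0,\infty)\). Its derivatives in \(w\) at \(0\) and in \(1/w\) at \(\infty\) are nonzero. Multiplying the identities
\begin{align*}
S(1+A'w)&=(A'-B')(1+Aw)+(A-A')(1+B'w),\\
S(1+Bw)&=(B-B')(1+Aw)+(A-B)(1+B'w)
\end{align*}
gives
\[S^2/g=\Phi(z)\coloneqq c_0/z+c_1z+E+F,\]
where
\begin{align*}
c_0&=(A'-B')(B-B'), & c_1&=(A-A')(A-B),\\
E&=(A-B)(A'-B'), & F&=(A-A')(B-B').
\end{align*}
Note that \(c_0c_1=EF\).

The function \(\Phi\) is concave if \(c_0\le0\) and strictly convex if \(c_0>0\). In either case an endpoint of \(I\) minimizes it, unless its inward derivative is strictly negative at both endpoints. That exception is exactly \eqref{eq:comp}.

Under \eqref{eq:comp}, we therefore have \(c_0>0\), and the minimum is at an interior critical point \(z_*\). Then \(c_1=c_0/z_*^2>0\), so \(EF>0\) and
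\[\min_I\Phi=E+F+2\sqrt{EF}.\]
If \(E\) and \(F\) were negative, this would equal \(-(\sqrt{-E}-\sqrt{-F})^2\le0\), contradicting \(g>0\). So \(E,F>0\), and \(\max g=S^2/(\sqrt E+\sqrt F)^2=H(A,A',B,B')\).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Put weight \(1\) on \(m=(s,t)\) and weight \(w\) on \(n=(s',t')\). Then \(R=(r_s/r_t)\,g(w)\), where \(g\) is built from the quadruple \(\pi(m,n)\). The endpoints \(w=0\) and \(w=\infty\) give the single-move values \(r_s/r_t\) and \(r_{s'}/r_{t'}\). Now apply Lemma \ref{two} and Claim \ref{calc}.

\medskip\noindent(ii) Let \(C_p\subseteq\mathbb R^2\) consist of \(0\) and the points \(V_p(x,y)\) for all mixtures \((x,y)\). It is a convex cone. By \eqref{eq:quad} and Lemma \ref{coupling}, \(D_W\le k\) if and only if \(C_p\cap Q=\emptyset\) for every \(p>0\).

\medskip\noindent\((\Rightarrow)\) Separating the disjoint convex cones \(C_p\) and \(Q\) gives \((\lambda,\mu)\ne(0,0)\) such that \(\lambda\xi-\mu\zeta\) is nonnegative on \(C_p\) and nonpositive on \(Q\). The second property forces \(\lambda,\mu\ge0\). The first, applied to \(V_p(e_s,e_t)\), is \eqref{eq:dual}.

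\medskip\noindent\((\Leftarrow)\) Summing \eqref{eq:dual} against the weights of a mixture shows that \(\lambda\xi-\mu\zeta\ge0\) on \(C_p\). On \(Q\) we have \(\lambda\xi-\mu\zeta<0\). So the two sets are disjoint.
\end{proof}

\subsection{Corollary \ref{three} Proof}

\begin{proof}
Let \(k\) be the supremum of \(R(we_1+e_s,we_1+e_t)\) over \(w>0\) and \(s\le t\). Then \(1\le k\le D_W\).

We first compute \(k\). The ratio in question is \(g(1/w)\), where \(g\) is built from \((\alpha_s,\alpha_t,\beta_s,\beta_t)\). Here \(g(0)=1\) and \(g(\infty)=r_s/r_t\le1\). If \(\alpha_s-\alpha_t\le\beta_s-\beta_t\), the quadruple is not compounding, so \(\max g=1\). Otherwise \(g'(0)>0\), so neither endpoint maximizes \(g\). By Claim \ref{calc}, the quadruple is then compounding and \(\max g=H(\alpha_s,\alpha_t,\beta_s,\beta_t)\). Thus \(k\) has the stated value.

It remains to show \(D_W\le k\) when \(k<\infty\), which we do by checking \eqref{eq:dual}. If \(p\le1\), then \((\lambda,\mu)=(0,1)\) works, because \(r_t\ge1\). For \(p>1\), take \((\lambda,\mu)=(p-1,kp-1)\). Fix \(s\le t\), and write \(\xi=kp\beta_s-\alpha_s\) and \(\zeta=p\beta_t-\alpha_t\).

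If \(\zeta>0\), then \(r_s\le r_t<p\le kp\). Hence \(\xi=\beta_s(kp-r_s)\ge\beta_t(kp-r_t)\), and
\[(p-1)\xi-(kp-1)\zeta\ \ge\ \beta_t\,p\,(k-1)(r_t-1)\ \ge\ 0 .\]

If \(\zeta\le0\) and \eqref{eq:dual} fails, there is a \(w\) with
\[0\le\frac{-\zeta}{p-1}<w<\frac{-\xi}{kp-1}.\]
Then \(V_p(we_1+e_s,we_1+e_t)=\big(\xi+w(kp-1),\ \zeta+w(p-1)\big)\) lies in \(Q\). By \eqref{eq:quad}, this contradicts the definition of \(k\).
\end{proof}

\subsection{Corollary \ref{growth} Proof}

\begin{proof}
Let \(N=T-1\), and for \(w>0\) set
\[f(i)\coloneqq\frac{w+a^i}{w+b^i},\qquad \bar f(i)\coloneqq\frac{\max\{w,a^i\}}{\max\{w,b^i\}} .\]
By Corollary \ref{three}, \(D_W\) is the supremum of \(f(i)/f(j)\) over \(w>0\) and integers \(0\le i\le j\le N\). Since \(\bar f/2\le f\le2\bar f\), it suffices to show that the corresponding supremum of \(\bar f(i)/\bar f(j)\) lies in \([a\Lambda,\Lambda]\).

If \(w\ge1\), then \(\bar f=1\). Otherwise write \(w=a^\tau\) with \(\tau>0\). As a function of real \(i\), \(\bar f\) increases on \([0,q\tau]\), equals \(a^{i-\tau}\) on \([q\tau,\tau]\), and equals \(1\) afterwards. The set \([q\tau,\tau]\cap[0,N]\) has length at most \((1-q)N\), so \(\bar f(i)/\bar f(j)\le\Lambda\). Conversely, \(\tau=j=N\) and \(i=\lceil qN\rceil\) give \(\bar f(i)/\bar f(j)=a^{i-N}\ge a\Lambda\).
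\end{proof}

\subsection{Proposition \ref{qs} Proof}

For a move \(m=(s,t)\), write \(\alpha[m]\coloneqq\alpha_s/\alpha_t\) and \(\beta[m]\coloneqq\beta_s/\beta_t\). The following claim serves this proof and the next.

\begin{claim}\label{mix}
Let \(k>0\), and let moves \(m=(s,t)\) and \(n=(s',t')\) satisfy
\[r_t\le r_{t'},\qquad\alpha[m]\le k\beta[m],\qquad\alpha[n]\le k\min\{\beta[m],\beta[n]\}.\]
Then \(R\le k\) on every mixture of \(m\) and \(n\).
\end{claim}

\begin{proof}
Let the weights be \(w\) and \(w'\). Alice's ratio is \((1-\theta)\alpha[m]+\theta\alpha[n]\) and Bob's is \((1-\theta')\beta[m]+\theta'\beta[n]\), where
\[\theta=\frac{w'\alpha_{t'}}{w\alpha_t+w'\alpha_{t'}}\ \ge\ \frac{w'\beta_{t'}}{w\beta_t+w'\beta_{t'}}=\theta'\]
because \(r_t\le r_{t'}\). If \(\alpha[n]\ge\alpha[m]\), Alice's ratio is at most \(\alpha[n]\). If \(\alpha[n]<\alpha[m]\), it is at most \((1-\theta')\alpha[m]+\theta'\alpha[n]\). By hypothesis, each of these bounds is at most \(k\) times Bob's ratio.
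\end{proof}

\begin{proof}[Proof of Proposition \ref{qs}]
\((\Rightarrow)\) The move \((t,t+1)\) gives \(r_t/r_{t+1}\le1\).

\medskip\noindent\((\Leftarrow)\) Since \(r\) is increasing, \(\alpha[m]\le\beta[m]\) for every move \(m\). Let \(m\) precede \(n\). If Alice has decreasing impatience, then \(\alpha[n]\le\alpha[m]\le\beta[m]\). If Bob does, then \(\alpha[n]\le\beta[n]\le\beta[m]\). So Claim \ref{mix} applies with \(k=1\), and Lemma \ref{two} gives \(D_W\le1\).
\end{proof}

\subsection{Proposition \ref{quasi} Proof}

\begin{proof}
Let \(k\) be the stated maximum. The move \((1,1+\ell)\) gives \(R=\psi b^\ell/(\varphi a^\ell)\). Next take
\[x=e_2+we_N,\qquad y=e_{2+\ell}+we_{N+L},\qquad w=(ab)^{-N/2}.\]
As \(N\to\infty\), we have \(wa^N\to\infty\) and \(wb^N\to0\). So Alice's ratio tends to \(a^{-L}\) and Bob's to \(b^{-\ell}\). Hence \(D_W\ge k\).

For the reverse inequality, note that a move \((s,t)\) has \(r_s/r_t=(\psi/\varphi)(b/a)^{t-s}\) if \(s=1\), and \(r_s/r_t=(b/a)^{t-s}\) otherwise. Both are at most \(k\), so \(\alpha[m]\le k\beta[m]\) for every move \(m\). Now consider a mixture of \(m=(s,t)\) and \(n=(s',t')\), where \(m\) precedes \(n\). Since \(2\le t\le t'\), we have \(r_t\le r_{t'}\).

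If \(s'=1\), then \(x\) is a multiple of \(e_1\) and \(\alpha\cdot y/\beta\cdot y\ge r_t\), so \(R\le r_1/r_t\le k\). If \(s'\ge2\), then
\[\alpha[n]\le a^{-L}\le kb^{-\ell}\le k\min\{\beta[m],\beta[n]\},\]
so \(R\le k\) by Claim \ref{mix}. Lemma \ref{two} now gives \(D_W\le k\).

When \(\varphi=\psi=1\), we have \(k=b^\ell/a^L\). This is at most one exactly when \(L/\ell\le\ln b/\ln a\).
\end{proof}

\subsection{Theorem \ref{hyper} Proof}

\begin{proof}
After rescaling, \(\alpha_t=(t+u)^{-\rho}\) and \(\beta_t=(t+v)^{-\rho}\), where \(u=1/h-1\) and \(v=1/h'-1\). We use these formulas for all real \(t\ge1\). Put
\[\Delta\coloneqq u-v>0,\qquad\nu\coloneqq\sqrt{1+\rho}>1,\qquad z(t)\coloneqq\ln\frac{t+u}{t+v}.\]
The function \(z\) is positive and strictly decreasing, and \(t\,z(t)\to\Delta\) as \(t\to\infty\). Moreover,
\[\frac{\beta_t}{\alpha_t}=e^{\rho z},\qquad\frac{\Delta}{t+v}=e^z-1,\qquad\frac{\Delta}{t+u}=1-e^{-z}.\]

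We apply Theorem \ref{main}(ii) with \(k=1\). Write \(\gamma_t\coloneqq p\beta_t-\alpha_t\), so that \eqref{eq:dual} reads \(\lambda\gamma_s\ge\mu\gamma_t\). If \(p\ge1\), then \(\gamma>0\), and \((\lambda,\mu)=(1,0)\) works. It remains to consider \(p=e^{-\rho z_0}\) with \(z_0>0\). Then
\[\gamma_t=\alpha_t\big(e^{\rho(z(t)-z_0)}-1\big)\]
has the sign of \(z(t)-z_0\). Where \(\gamma_t\ne0\), differentiation gives \(-\frac{d}{dt}\ln|\gamma_t|=G(z(t))/\Delta\), with
\begin{align}
G(z)&\coloneqq\rho\,\frac{e^{\rho(z-z_0)}(e^z-1)-(1-e^{-z})}{e^{\rho(z-z_0)}-1}\notag\\
&\phantom{:}=\rho\sinh z+\rho(\cosh z-1)\coth\frac{\rho(z-z_0)}2 .\label{eq:G}
\end{align}
Consequently, if \(s<t\) and \(\gamma_s\gamma_t>0\),
\begin{equation}\label{eq:int}
\ln\frac{\gamma_s}{\gamma_t}=\frac1\Delta\int_s^tG(z(\tau))\,d\tau .
\end{equation}

\begin{claim}\label{bounds}
\(G(z)\ge(\nu+1)^2z_0\) for \(z>z_0\), and \(G(z)\le(\nu-1)^2z_0\) for \(0<z<z_0\). If \(z_0\to0\) and \(z/z_0\to1\pm1/\nu\), then \(G(z)/z_0\to(\nu\pm1)^2\).
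\end{claim}

\begin{proof}
We compare \(G\) with
\[G_0(z)\coloneqq\rho z+\frac{z^2}{z-z_0}=(\nu^2+1)z_0+\nu^2(z-z_0)+\frac{z_0^2}{z-z_0}.\]
By the inequality of arithmetic and geometric means, \(G_0\) satisfies the two bounds in the claim, with equality at \(z=(1\pm1/\nu)z_0\).

Let \(z>z_0\). For \(\theta>0\) we have \(\sinh\theta\ge\theta\), \(\cosh\theta-1\ge\theta^2/2\), and \(\coth\theta\ge1/\theta\). Applying these in \eqref{eq:G} gives \(G(z)\ge G_0(z)\).

Let \(0<z<z_0\), and put \(\eta=\rho(z_0-z)/2>0\). The half-angle formulas turn \eqref{eq:G} into
\[G(z)=2\rho\,\frac{\sinh(z/2)\,\sinh(\eta-z/2)}{\sinh\eta}.\]
If \(\eta\le z/2\), then \(G(z)\le0\) and the bound holds. If \(\eta>z/2\), then
\[G(z)=\frac{2\rho}{\coth(z/2)+\coth(\eta-z/2)}\ \le\ \frac{2\rho}{\frac{1}{z/2}+\frac1{\eta-z/2}}=\rho z-\frac{\rho z^2}{2\eta}=G_0(z).\]

Finally, suppose \(z_0\to0\) and \(z/z_0\to\omega\), where \(0<\omega\ne1\). By \eqref{eq:G}, \(G(z)/z_0\to\rho\omega+\omega^2/(\omega-1)\). At \(\omega=1\pm1/\nu\), this limit is \((\nu\pm1)^2\).
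\end{proof}

\noindent\((\Leftarrow)\) Suppose \(L(\nu-1)^2\le\ell(\nu+1)^2\). Given \(z_0\), take \(\lambda=1\) and \(\mu=\exp\big(\ell(\nu+1)^2z_0/\Delta\big)\). Let \((s,t)\) be a move. Since \(z\) is decreasing, one of three cases occurs.
\begin{itemize}
\item If \(\gamma_s,\gamma_t>0\), then \eqref{eq:int}, Claim \ref{bounds}, and \(t-s\ge\ell\) give \(\gamma_s/\gamma_t\ge\mu\).
\item If \(\gamma_s\ge0\ge\gamma_t\), then \(\gamma_s\ge0\ge\mu\gamma_t\).
\item If \(\gamma_s,\gamma_t<0\), then \eqref{eq:int}, Claim \ref{bounds}, and \(t-s\le L\) give
\[\gamma_s/\gamma_t\le\exp\big(L(\nu-1)^2z_0/\Delta\big)\le\mu .\]
\end{itemize}
In every case \(\gamma_s\ge\mu\gamma_t\). So \eqref{eq:dual} holds for every \(p\), and \(D_W\le1\).

\medskip\noindent\((\Rightarrow)\) Suppose \(D_W\le1\). For small \(z_0\), define the dates
\[s_\pm\coloneqq\left\lceil\frac{\Delta}{(1\pm1/\nu)z_0}\right\rceil .\]
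As \(z_0\to0\), we have \(z(\tau)/z_0\to1\pm1/\nu\) uniformly for \(\tau\in[s_\pm,s_\pm+L]\). So for small \(z_0\), \(\gamma\) is strictly positive on \([s_+,s_++L]\) and strictly negative on \([s_-,s_-+L]\).

Take \((\lambda,\mu)\) from Theorem \ref{main}(ii). The move \((s_+,s_++\ell)\) forces \(\lambda>0\) and \(\mu/\lambda\le\gamma_{s_+}/\gamma_{s_++\ell}\). The move \((s_-,s_-+L)\) forces \(\mu/\lambda\ge\gamma_{s_-}/\gamma_{s_-+L}\). Hence, by \eqref{eq:int},
\[\int_{s_-}^{s_-+L}G(z(\tau))\,d\tau\ \le\ \int_{s_+}^{s_++\ell}G(z(\tau))\,d\tau .\]
Divide by \(z_0\) and let \(z_0\to0\). Claim \ref{bounds} yields \(L(\nu-1)^2\le\ell(\nu+1)^2\), which is the stated bound.
\end{proof}

\end{document}
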